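# How Much Variance Can a Curve of Bounded Turn Explain?

Claude

*Autonomous unpublished manuscript*

***Abstract*—A principal curve of zero turn is the first principal component. We determine how much more variance a curve of turn $K$ can explain. In $R^d$ the largest possible factor is $1+(d-1)\sin(K/(d-1))$, until it reaches $d$ at $K=(d-1)\pi/2$. The best factor valid in all dimensions is $1+K$. More generally, for every covariance matrix we give an exact formula for the supremum of the explained variance, and for the infimum of the turn of a curve carrying a distribution with that covariance. The main step shows that polygonal lines with $d$ segments are extremal. It rests on a conservation law for billiards in a quadric.**

***Index Terms*—Billiards, bounded turn, explained variance, Jacobi matrices, principal components, principal curves, tight frames.**

## I. Introduction

Principal curves were introduced by Hastie and Stuetzle [1] as a nonlinear counterpart of principal components. Kégl *et al.* [2] defined them as minimizers of the expected squared distance under a bound on length, and the geometry of minimizers with constrained or penalized length is studied in [3], [4]. Sandilya and Kulkarni [5] bounded the total turn instead, and proved existence and learning results. Data-driven choices of the length and the turn are analyzed in [6].

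The definition in [5] has two features that the length constraint lacks. It contains principal component analysis as the case of zero turn, and turn is unaffected by a change of scale. One can therefore ask by what factor a given amount of turn can improve on the first principal component, whatever the distribution. For $k$-means, the analogous comparison is well known: $k$ points explain no more variance than $k-1$ principal components, because they lie in a flat of dimension $k-1$ [7], [8]. That argument is unavailable here, since a curve of arbitrarily small turn can span the whole space.

In this paper we answer the question exactly. Let $V_K(X)$ be the variance of a random vector $X$ in $R^d$ that can be explained with turn at most $K$, and let $\lambda_1$ be the variance of its first principal component. We show that

$$V_K(X)\le C_d(K)\,\lambda_1,\qquad C_d(K)=1+(d-1)\sin\Big(\min\Big\{\frac{K}{d-1},\frac{\pi}{2}\Big\}\Big), \tag{1}$$

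and that the constant is the best possible for every $d$ and $K$. Since $C_d(K)\le 1+K$, each radian of turn adds at most $\lambda_1$.

The bound follows from an exact formula for each covariance matrix. We also find the turn that a curve needs in order to carry a distribution with a given covariance. It is the least sum of consecutive angles in a system of conjugate semidiameters of the covariance ellipsoid.

We know of no earlier bounds of this kind for principal curves. The underlying geometric problem is to find the shortest spherical path that supports a measure with prescribed second moments. The closest work on such problems concerns short design curves [9], [10], which are closed and weighted by arc length. Here the path is open, the weights are free, and the moment matrix is arbitrary. The tools taken from elsewhere are credited where they are used.

## II. Preliminaries and Notation

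Throughout, $d\ge2$, and $X$ is a random vector in $R^d$ with $E\|X\|^2<\infty$. Its covariance matrix $\Sigma$ has eigenvalues $\lambda_1\ge\cdots\ge\lambda_d$. The angle $\angle(a,b)\in[0,\pi]$ between nonzero vectors satisfies the triangle inequality.

*Definition 1:* A *chain* is a finite sequence $v=(v_1,\ldots,v_n)$ of vectors in a Euclidean space. Its *turn* $\kappa(v)$ is the sum of the angles between consecutive terms, after the zero terms have been deleted. We identify $v$ with the matrix whose columns are the $v_i$. Its *scatter matrix* is $vv^T=\sum_i v_iv_i^T$ and its *Gram matrix* is $v^Tv$.

The scatter and Gram matrices have the same nonzero eigenvalues. Deleting terms does not increase the turn. Thus, if $v_i=\|v_i\|u_i$ with unit vectors $u_i$, then $\kappa(v)\le\kappa(u)$, and the $u_i$ can be chosen to give equality.

*Definition 2:* A *curve* is a continuous map $f$ from a closed, possibly unbounded, interval into $R^d$. The turn of a polygonal line is the turn of its chain of edges. The turn $\kappa(f)$ of a curve is the supremum of the turns of the polygonal lines inscribed in it.

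The two definitions agree for polygonal lines [11].

*Definition 3:* The *distortion* of $f$ is $\Delta(f)=E\inf_t\|X-f(t)\|^2$. The *variance explained with turn $K$* is

$$V_K(X)=\operatorname{tr}\Sigma-\inf_{\kappa(f)\le K}\Delta(f).$$

In particular, $V_0(X)=\lambda_1$. To ensure that the infimum is attained, [5] works in a subclass $\mathcal C_{K,\tau}$ in which the turn accumulated far from the origin is also controlled. Our upper bounds hold for every curve of turn at most $K$, so they apply to the principal curves of [5] for every $\tau$.

The first two lemmas translate between distributions on curves and chains. The decomposition in Lemma 1 is a discrete form of a variance identity from survival analysis [12]. The estimate of the angles is a discrete form of the comparison between radial projection and total curvature, as in [13].

*Lemma 1:* If $Y$ takes finitely many values, all on a curve $f$, then there is a chain $v$ with $vv^T=\operatorname{Cov}Y$ and $\kappa(v)\le\kappa(f)$.

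*Proof:* We may assume that $Y$ is not constant. Choose a parameter for each value of positive probability, and list the values as $x_0,\ldots,x_n$ in the order of these parameters. Write $Y=x_\nu$ and put

$$q_i=P(\nu\ge i),\qquad a_i=x_i-x_{i-1},\qquad b_i=\sum_{j\ge i}q_ja_j .$$

We have $Y=x_0+\sum_j1_{\{\nu\ge j\}}a_j$ and $q_0=1$. Hence

$$\operatorname{Cov}Y=\sum_{j,k=1}^n q_jq_k\Big(\frac1{q_{\min(j,k)}}-1\Big)a_ja_k^T=\sum_{i=1}^n\Big(\frac1{q_i}-\frac1{q_{i-1}}\Big)b_ib_i^T .$$

Take $v_i=(1/q_i-1/q_{i-1})^{1/2}b_i$.

Note that $b_n\neq0$. Let $u_i=b_i/\|b_i\|$ if $b_i\ne0$, and $u_i=u_{i+1}$ otherwise. For $i<n$ we have $b_i=q_ia_i+\|b_{i+1}\|u_{i+1}$, so $u_i$ lies on a shortest arc from the direction of $a_i$ to $u_{i+1}$. Therefore

$$\angle(a_i,u_i)+\angle(u_i,u_{i+1})=\angle(a_i,u_{i+1})\le\angle(a_i,a_{i+1})+\angle(a_{i+1},u_{i+1}).$$

Summing over $i<n$ and using $\angle(a_n,u_n)=0$ gives $\kappa(v)\le\kappa(u)\le\kappa(a)\le\kappa(f)$. □

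*Lemma 2:* For each $n$ there are centered random vectors $Z_\epsilon$ in $R^n$, $0<\epsilon<1$, each taking $n+1$ values, whose covariances $G_\epsilon$ tend to $I$ as $\epsilon\to0$. They can be chosen so that, for every chain $v$ with $n$ terms, $vZ_\epsilon$ lies on a polygonal line with at most $n$ segments and turn $\kappa(v)$.

*Proof:* Let $\nu\in\{0,\ldots,n\}$ satisfy $P(\nu\ge i)=\epsilon^i$ for $i\le n$. Let the $i$th coordinate of $Z_\epsilon$ be $\epsilon^{-i/2}(1_{\{\nu\ge i\}}-\epsilon^i)$. Then

$$(G_\epsilon)_{ij}=\epsilon^{|i-j|/2}-\epsilon^{(i+j)/2},$$

and successive values of $vZ_\epsilon$ differ by $\epsilon^{-i/2}v_i$. □

The next lemma is a form of a bound of Olkin and Pukelsheim [14] and Gelbrich [15].

*Lemma 3:* Suppose that $\operatorname{Cov}Y=vv^T$, where $v$ is $d\times d$. Then there is a $d\times d$ matrix $w$ with $ww^T=\Sigma$ and

$$E\|X-Y\|^2\ge\sum_{i=1}^d\|w_i-v_i\|^2 .$$

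*Proof:* Centering $X$ and $Y$ does not increase the left side, so assume both are centered. Using pseudoinverses, write $X=\Sigma^{1/2}\xi$ and $Y=v\eta$, where the covariances of $\xi$ and $\eta$ are orthogonal projections. By the Cauchy–Schwarz inequality, $Q=E[\xi\eta^T]$ has operator norm at most one. Also $E\langle X,Y\rangle=\operatorname{tr}(\Sigma^{1/2}Qv^T)$.

By the singular value decomposition, a linear function on the matrices of norm at most one attains its maximum at an orthogonal matrix $O$. With $w=\Sigma^{1/2}O$ we obtain

$$E\|X-Y\|^2\ge\operatorname{tr}(ww^T)+\operatorname{tr}(vv^T)-2\operatorname{tr}(wv^T),$$

which is the claim. □

We also need some standard matrix theory. For a positive semidefinite $M$, let $\Lambda_k(M)$ be the sum of its $k$ largest eigenvalues, or its trace if $k$ exceeds its order. Ky Fan's principle [16] states that $\Lambda_k(M)$ is the maximum of $\operatorname{tr}(PM)$ over orthogonal projections $P$ of rank $k$. Hence $\Lambda_k$ is convex. Any maximizing $P$ commutes with $M$, as one sees by differentiating along rotations of $P$.

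For positive semidefinite matrices, possibly of different orders, we write $M\prec\Gamma$ if $\operatorname{tr}M=\operatorname{tr}\Gamma$ and $\Lambda_k(M)\le\Lambda_k(\Gamma)$ for all $k$. This relation depends only on the nonzero eigenvalues.

By a *Jacobi matrix* we mean a real symmetric tridiagonal matrix whose entries next to the diagonal are negative.

*Lemma 4 [17], [18]:* A Jacobi matrix of order $n$ has simple eigenvalues, which are strictly interlaced by those of its leading principal submatrix of order $n-1$. It is determined by its eigenvalues and the squares of the first coordinates of the corresponding unit eigenvectors.

## III. The Least Turn for a Given Covariance

Lemmas 1 and 2 lead us to minimize the turn of a chain with a given scatter matrix and any number of terms. We shall show that nothing is gained by using more terms than the rank.

This cannot be done by discarding terms and reweighting the rest. For example, three unit vectors in the plane at angles $0,\pi/3,2\pi/3$ have scatter matrix $\frac32I$, but no two of them do, however they are weighted. Instead, we show that an optimal chain is a billiard trajectory, and that such a trajectory cannot have surplus terms.

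*Definition 4:* For a positive semidefinite matrix $\Gamma$ of rank $r\ge1$, let

$$\theta(\Gamma)=\min\Big\{\sum_{i=1}^{r-1}\angle(v_i,v_{i+1})\;:\;\sum_{i=1}^r v_iv_i^T=\Gamma\Big\}.$$

We put $\theta(0)=0$.

The admissible chains are $v_i=\Gamma^{1/2}e_i$, where $(e_i)$ is an orthonormal basis of the range of $\Gamma$. These are the systems of conjugate semidiameters of the ellipsoid onto which $\Gamma^{1/2}$ maps the unit ball. They form a compact set and have no zero terms, so the minimum is attained. For the identity matrix they are orthonormal, and so

$$\theta(I_d)=(d-1)\pi/2 . \tag{2}$$

Call a chain with $n\ge2$ terms *regular* if $m_i=\|v_i\|^2>0$ and $\gamma_i=\angle(v_i,v_{i+1})\in(0,\pi)$ for all $i$. To a regular chain we attach the Jacobi matrix $J$ with entries

$$J_{ii}=\frac{\cot\gamma_{i-1}+\cot\gamma_i}{m_i},\qquad J_{i,i+1}=-\frac1{\sqrt{m_im_{i+1}}\,\sin\gamma_i}, \tag{3}$$

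where terms involving $\gamma_0$ or $\gamma_n$ are omitted. In terms of the Gram matrix $M$, the turn is $\sum_i\arccos\big(M_{i,i+1}/\sqrt{M_{ii}M_{i+1,i+1}}\big)$. Differentiating gives

$$d\kappa=\tfrac12\operatorname{tr}(J\,dM). \tag{4}$$

*Lemma 5:* Let $v$ be a regular chain with $n$ terms, and suppose that $Hv=vJ$ for a symmetric matrix $H$. Then the largest eigenvalue of $J$ is an eigenvalue of $H$. Moreover, $J$ is unchanged by the reversal $i\mapsto n+1-i$ of its indices.

*Proof:* Let $u_i=v_i/\sqrt{m_i}$. The spherical polygon $u_1,\ldots,u_n$ has incoming and outgoing unit tangents

$$T_i^-=\frac{u_i\cos\gamma_{i-1}-u_{i-1}}{\sin\gamma_{i-1}}\quad(i>1),\qquad T_i^+=\frac{u_{i+1}-u_i\cos\gamma_i}{\sin\gamma_i}\quad(i<n).$$

Put $T_1^-=T_n^+=0$. Each $T_i^\pm$ is orthogonal to $u_i$. By (3), the $i$th column of $Hv=vJ$ reads

$$T_i^--T_i^+=m_iHu_i . \tag{5}$$

We compare (5) with its scalar analog. Let $x$ be a real variable. Put $y_1=1$, $p_1^-=0$, and

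$$p_i^-=\frac{y_i\cos\gamma_{i-1}-y_{i-1}}{\sin\gamma_{i-1}}\quad(i>1),\qquad p_i^+=\frac{y_{i+1}-y_i\cos\gamma_i}{\sin\gamma_i}\quad(i<n).$$

The equations

$$p_i^--p_i^+=x\,m_iy_i,\qquad 1\le i\le n, \tag{6}$$

successively define $y_2,\ldots,y_n$ and finally $p_n^+$ as polynomials in $x$. The degree of $y_i$ is $i-1$.

For $i<n$, equation (6) is the $i$th row of $Jz=xz$ with $z=(\sqrt{m_i}\,y_i)_{i\le n}$. These rows determine a solution from its first coordinate, and the last row holds exactly when $p_n^+=0$. Thus the zeros of $p_n^+$ are the eigenvalues $\mu_1<\cdots<\mu_n$ of $J$. In the same way, the zeros of $y_n$ are the $n-1$ eigenvalues of the leading principal submatrix. By Lemma 4 they are all less than $\mu_n$. Taking the logarithmic derivative of $y_n$, we get

$$y_n(\mu_n)\,y_n'(\mu_n)>0 . \tag{7}$$

Now set $\omega_i^\pm=y_iT_i^\pm-p_i^\pm u_i$. Then $\omega_1^-=0$ and $\omega_n^+=-p_n^+u_n$. For $i<n$,

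$$\omega_i^+=\frac{y_iu_{i+1}-y_{i+1}u_i}{\sin\gamma_i}=\omega_{i+1}^- .$$

Equations (5) and (6) give

$$\omega_i^+-\omega_i^-=m_iy_i(xI-H)u_i .$$

For $x$ outside the spectrum of $H$, the matrix $B=H(xI-H)^{-1}$ is symmetric, and so

$$\begin{aligned}
\langle\omega_i^+,B\omega_i^+\rangle-\langle\omega_i^-,B\omega_i^-\rangle
&=\langle\omega_i^++\omega_i^-,\,m_iy_iHu_i\rangle\\
&=y_i\langle\omega_i^++\omega_i^-,\,T_i^--T_i^+\rangle\\
&=y_i^2\big(\|T_i^-\|^2-\|T_i^+\|^2\big).
\end{aligned}$$

The last expression is $-1$ for $i=1$, is $y_n^2$ for $i=n$, and is zero otherwise. On summing over $i$, the left side telescopes, and we obtain

$$y_n(x)^2-1=p_n^+(x)^2\,\big\langle u_n,\,H(xI-H)^{-1}u_n\big\rangle . \tag{8}$$

If $\mu_n$ were not an eigenvalue of $H$, the right side of (8) would vanish to at least second order at $\mu_n$. This contradicts (7), and proves the first assertion.

The inner product in (8) has at most simple poles. Letting $x\to\mu_j$ therefore gives $y_n(\mu_j)^2=1$ for every $j$. Hence the unit eigenvectors $z_j$ of $J$ satisfy $z_j(n)^2/m_n=z_j(1)^2/m_1$. Summing over $j$ shows that $m_n=m_1$, so $z_j(n)^2=z_j(1)^2$. By Lemma 4, $J$ equals its reversal. □

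Equation (5) says that the spherical polygon is reflected at the quadric $\langle u,Hu\rangle=0$ and meets it at right angles at both ends. The conserved form $\langle\omega,B\omega\rangle$ is modeled on the classical integrals of this billiard [19]. Identity (8) is of Pell type, and such identities are known to govern periodic billiard trajectories in ellipsoids [20].

*Proposition 1:* Let $\Gamma$ be positive semidefinite. Every chain $v$ with $vv^T=\Gamma$, and more generally every chain with $vv^T\prec\Gamma$, satisfies $\kappa(v)\ge\theta(\Gamma)$.

*Proof:* We may assume that $\Gamma$ has rank $r\ge2$. Let $\rho_1\ge\cdots\ge\rho_r$ be its positive eigenvalues, and put $\rho_j=0$ for $j>r$. For $n\ge r$, let $\mathcal M_n$ be the set of positive semidefinite $n\times n$ matrices $M$ with $M\prec\Gamma$. This set is nonempty, compact and convex.

The turn of a chain is a function of its Gram matrix. This function is lower semicontinuous: along a convergent sequence, we may delete the terms that vanish in the limit, and the remaining angles converge. It therefore attains a minimum $\kappa_n$ on $\mathcal M_n$. Appending a zero term shows that $\kappa_{n+1}\le\kappa_n$. It suffices to prove that $\kappa_n=\theta(\Gamma)$ for all $n\ge r$.

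First we show that *if a minimizer $M\in\mathcal M_n$ is the Gram matrix of a regular chain, then $n=r$ and $M$ has eigenvalues $\rho_1,\ldots,\rho_r$.* By (4) and the convexity of $\mathcal M_n$, the matrix $M$ minimizes $\operatorname{tr}(JN)$ over $N\in\mathcal M_n$. Let $z_1,\ldots,z_n$ be orthonormal eigenvectors of $J$ with eigenvalues $\mu_1<\cdots<\mu_n$, and let $P_k$ be the projection onto the span of the first $k$. For $N\in\mathcal M_n$,

$$\operatorname{tr}(JN)=\mu_n\operatorname{tr}\Gamma-\sum_{k<n}(\mu_{k+1}-\mu_k)\operatorname{tr}(P_kN),$$

and

$$\operatorname{tr}(P_kN)\le\Lambda_k(N)\le\Lambda_k(\Gamma).$$

All of these inequalities are equalities for $N=\sum_j\rho_jz_jz_j^T$. Since $\mu_{k+1}>\mu_k$, they must all be equalities for $M$ too. Hence $M$ commutes with each $P_k$, and

$$M=\sum_{j=1}^r\rho_jz_jz_j^T . \tag{9}$$

Let $v$ be the $r\times n$ matrix with rows $\sqrt{\rho_j}\,z_j^T$. It is a chain with Gram matrix $M$, and $Hv=vJ$ for $H=\operatorname{diag}(\mu_1,\ldots,\mu_r)$. By Lemma 5, $\mu_n$ is one of $\mu_1,\ldots,\mu_r$. Thus $n=r$, as claimed.

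Next let $n>r$, and take a minimizing chain. By what we have just shown, it is not regular. If it has a zero term, we delete that term. Otherwise some $\gamma_i$ is $0$ or $\pi$. The value $\pi$ is impossible, because changing the signs of $v_{i+1},\ldots,v_n$ would preserve the scatter matrix and lower the turn. If $\gamma_i=0$, we replace $v_i$ and $v_{i+1}$ by one vector in their common direction, of squared length $m_i+m_{i+1}$. In either case we obtain a chain with $n-1$ terms, the same scatter matrix, and the same turn. Hence $\kappa_n=\kappa_{n-1}$.

Finally let $n=r$. The smallest eigenvalue of any $M\in\mathcal M_r$ is $\operatorname{tr}\Gamma-\Lambda_{r-1}(M)\ge\rho_r>0$. A minimizing chain is therefore linearly independent, and so it is regular. Its Gram matrix then has eigenvalues $\rho_1,\ldots,\rho_r$, so an isometric copy of the chain has scatter matrix $\Gamma$. Conversely, every chain in Definition 4 has its Gram matrix in $\mathcal M_r$. Thus $\kappa_r=\theta(\Gamma)$. □

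The symmetry in Lemma 5 gives a closed form in low rank.

*Corollary 1:* If $\Gamma$ has trace one and rank at most three, with largest eigenvalues $\rho_1\ge\rho_2\ge\rho_3\ge0$, then

$$\theta(\Gamma)=2\arcsin\sqrt{\rho_2+\rho_3}+2\arcsin\sqrt{\rho_3}.$$

*Proof:* Rank one is trivial. Otherwise, by (9), the optimal Gram matrix $M$ is a polynomial in $J$, so it too is unchanged by reversal. In rank two this gives $M_{11}=M_{22}=1/2$ and $\cos\theta(\Gamma)=\rho_1-\rho_2=1-2\rho_2$, as required.

In rank three, both angles have a common value $\gamma$. The vector $(1,0,-1)$ is an eigenvector of $J$ with eigenvalue $J_{11}$. On its orthogonal complement, use the basis $(1,0,1)/\sqrt2$, $(0,1,0)$. There $J$ is a nondiagonal $2\times2$ matrix with first diagonal entry $J_{11}$, so its eigenvalues lie on either side of $J_{11}$. Thus $J_{11}=\mu_2$, and (9) shows that $(1,0,-1)$ has eigenvalue $\rho_2$ for $M$.

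Put $s=M_{22}$. The block of $M$ on the orthogonal complement is

$$\begin{pmatrix}1-s-\rho_2&\sqrt{s(1-s)}\cos\gamma\\ \sqrt{s(1-s)}\cos\gamma&s\end{pmatrix},$$

and its determinant is $\rho_1\rho_3$. Let $\alpha=\arcsin\sqrt{1-\rho_1}$ and $\beta=\arcsin\sqrt{\rho_3}$, so that $\alpha+\beta\le\pi/2$. Solving for $\sin^2\gamma$ and applying the Cauchy–Schwarz inequality gives

$$\begin{aligned}\sin^2\gamma&=\frac{\rho_1\rho_3}{s}+\frac{(1-\rho_1)(1-\rho_3)}{1-s}\\&\ge\Big(\sqrt{\rho_1\rho_3}+\sqrt{(1-\rho_1)(1-\rho_3)}\Big)^2=\sin^2(\alpha+\beta).\end{aligned}$$

Hence $\gamma\ge\alpha+\beta$.

Equality in the last inequality holds when $s/(1-s)$ is the geometric mean of $\rho_1/(1-\rho_1)$ and $\rho_3/(1-\rho_3)$. This $s$ lies in $[\rho_3,\rho_1]$. So there is a symmetric block with eigenvalues $\rho_1,\rho_3$, last diagonal entry $s$, and nonnegative off-diagonal entry. Together with the eigenvalue $\rho_2$ on $(1,0,-1)$, it defines an admissible Gram matrix with $\gamma=\alpha+\beta$. □

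## IV. Sharp Bounds on the Explained Variance

We now return to principal curves. Proposition 1 reduces the optimization over all distributions and all curves to one over two $d\times d$ matrices.

*Proposition 2:* For every positive semidefinite $d\times d$ matrix $\Sigma$ and every $K\ge0$,

$$\sup_{\operatorname{Cov}X=\Sigma}V_K(X)=\max\Big\{\sum_{i=1}^d\langle w_i,u_i\rangle^2\;:\;\sum_{i=1}^dw_iw_i^T=\Sigma,\ \ \|u_i\|=1,\ \ \kappa(u)\le K\Big\}. \tag{10}$$

The supremum is approached by distributions with at most $d+1$ atoms and polygonal lines with at most $d$ segments.

*Proof:* The maximum exists by compactness. Denote it by $F$.

Let $\operatorname{Cov}X=\Sigma$ and $\kappa(f)\le K$. Take a sequence $t_1,t_2,\ldots$ dense in the domain of $f$. Let $Y_N$ be the point nearest to $X$ among $f(t_1),\ldots,f(t_N)$, with ties broken by index. By dominated convergence, $E\|X-Y_N\|^2\to\Delta(f)$.

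Lemma 1 and Proposition 1 give $\theta(\operatorname{Cov}Y_N)\le K$. Appending zeros if necessary, we obtain a chain $v$ with exactly $d$ terms such that $vv^T=\operatorname{Cov}Y_N$ and $\kappa(v)\le K$. Write $v_i=\|v_i\|u_i$ with unit vectors satisfying $\kappa(u)\le K$. By Lemma 3, there is $w$ with $ww^T=\Sigma$ and

$$E\|X-Y_N\|^2\ge\sum_i\|w_i-v_i\|^2\ge\sum_i\big(\|w_i\|^2-\langle w_i,u_i\rangle^2\big)\ge\operatorname{tr}\Sigma-F .$$

Hence $V_K(X)\le F$.

Conversely, let $w,u$ attain $F$. Changing the signs of some $w_i$, we may assume that $\langle w_i,u_i\rangle\ge0$. Put $v_i=\langle w_i,u_i\rangle u_i$, so that $\kappa(v)\le K$. With $Z_\epsilon$ from Lemma 2 and $\epsilon$ small, let

$$X_\epsilon=wG_\epsilon^{-1/2}Z_\epsilon,\qquad Y_\epsilon=vZ_\epsilon .$$

Then $\operatorname{Cov}X_\epsilon=\Sigma$, and $Y_\epsilon$ lies on a polygonal line with at most $d$ segments and turn at most $K$. As $\epsilon\to0$,

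$$E\|X_\epsilon-Y_\epsilon\|^2\to\sum_i\|w_i-v_i\|^2=\operatorname{tr}\Sigma-F .$$

Thus $V_K(X_\epsilon)\to F$. □

*Corollary 2:* The infimum of the turns of the curves that carry a distribution with covariance $\Sigma$ is $\theta(\Sigma)$. In particular, a curve that carries a distribution with covariance $I_d$ has turn at least $(d-1)\pi/2$, and this constant is the best possible.

*Proof:* We may assume that $\Sigma\ne0$. If $X$ lies on a curve of finite turn $K$, then $V_K(X)=\operatorname{tr}\Sigma$. A maximizer in (10) must then have $w_i=\pm\|w_i\|u_i$ for all $i$. After changes of sign, $\kappa(w)\le K$, and Proposition 1 gives $\theta(\Sigma)\le K$.

Conversely, let $w$ attain the minimum in Definition 4. By Lemma 2, $wG_\epsilon^{-1/2}Z_\epsilon$ has covariance $\Sigma$ and lies on a polygonal line of turn $\kappa(wG_\epsilon^{-1/2})$. This tends to $\kappa(w)=\theta(\Sigma)$, since $w$ has no zero terms. The last assertion follows from (2). □

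We next prove the bound announced in the introduction, together with refinements that use more of the spectrum. The estimate for two consecutive directions in the proof is Helstrom's bound for distinguishing two pure states [21].

*Proposition 3:* For every $d\ge2$ and $K\ge0$, the bound (1) holds, and $C_d(K)$ cannot be replaced by a smaller number. More generally, for every $t\ge0$,

$$\sqrt{V_K(X)}\le t\sqrt{C_d(K)}+\Big(\sum_{j=1}^d\big(\sqrt{\lambda_j}-t\big)_+^2\Big)^{1/2}. \tag{11}$$

In particular,

$$V_K(X)\le\lambda_1+\big(C_d(K)-1\big)\sqrt{\lambda_1\lambda_2}\le\lambda_1+K\sqrt{\lambda_1\lambda_2}. \tag{12}$$

*Proof:* Write $C=C_d(K)$. Let $w,u$ attain the maximum in (10), and put $\gamma_i=\angle(u_i,u_{i+1})$ and $U_i=u_iu_i^T$.

Consider any $d\times d$ matrix $g$ of operator norm at most $t$. The matrices $R_i=\sum_{j\ge i}g_jg_j^T$ have their eigenvalues in $[0,t^2]$. The eigenvalues of $U_{i+1}-U_i$ are $\pm\sin\gamma_i$ and zeros. Summation by parts gives

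$$\begin{aligned}\sum_{i=1}^d\langle g_i,u_i\rangle^2&=\operatorname{tr}(R_1U_1)+\sum_{i=1}^{d-1}\operatorname{tr}\big(R_{i+1}(U_{i+1}-U_i)\big)\\&\le t^2\Big(1+\sum_{i=1}^{d-1}\sin\gamma_i\Big)\le t^2C.\end{aligned} \tag{13}$$

The last step uses the concavity of the sine on $[0,\pi]$, and the fact that there are only $d-1$ angles.

By polar decomposition, $w=\Sigma^{1/2}O$ with $O$ orthogonal. Split $w=g+g'$, where $g=\min(\Sigma^{1/2},t)\,O$ and $g'=(\Sigma^{1/2}-tI)_+\,O$, the functions being applied to the eigenvalues. Then (13) applies to $g$, while

$$\sum_i\langle g_i',u_i\rangle^2\le\sum_i\|g_i'\|^2=\sum_j\big(\sqrt{\lambda_j}-t\big)_+^2 .$$

Minkowski's inequality gives (11). The choice $t=\sqrt{\lambda_1}$ gives (1). The choice $t=\sqrt{\lambda_2}$ gives

$$V_K(X)\le\big(\sqrt{\lambda_1}-\sqrt{\lambda_2}+\sqrt{C\lambda_2}\big)^2.$$

Expanding the square and using $2\sqrt C\le1+C$, we obtain (12).

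It remains to show that $C$ is the best constant. This is clear for $K=0$. For $K>0$, take $\Sigma=w=I_d$ in (10), and set

$$\gamma=\min\Big\{\frac K{d-1},\frac\pi2\Big\},\qquad h=\tan\Big(\frac\pi4-\frac\gamma2\Big)\in[0,1).$$

Then $\sin\gamma=(1-h^2)/(1+h^2)$ and $\cos\gamma=2h/(1+h^2)$. Put

$$s_j=\sin\gamma\quad(1<j<d),\qquad s_1=s_d=\frac{\sin\gamma}{1-h^2}=\frac{1+\sin\gamma}2 .$$

Let $u_i$ have $j$th coordinate $\sqrt{s_j}\,h^{|i-j|}$, with $0^0=1$. The two end weights account for the geometric tails $j\le1$ and $j\ge d$, so that

$$\langle u_i,u_k\rangle=\sin\gamma\sum_{j=-\infty}^{\infty}h^{|i-j|+|k-j|}.$$

This equals $1$ for $k=i$ and $\cos\gamma$ for $k=i+1$. Hence the $u_i$ are unit vectors with $\kappa(u)=(d-1)\gamma\le K$. Finally,

$$\sum_i\langle w_i,u_i\rangle^2=\sum_is_i=1+(d-1)\sin\gamma=C .$$

By Proposition 2, the supremum of $V_K(X)$ over distributions with covariance $I_d$ is exactly $C$. □

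The coefficient of $K$ in (12) is the best possible for every $\Sigma$. To see this, let $(e_j)$ be an orthonormal eigenbasis of $\Sigma$, let $K\le\pi$, and take

$$w_{1,2}=\frac{\sqrt{\lambda_1}\,e_1\pm\sqrt{\lambda_2}\,e_2}{\sqrt2},\qquad u_{1,2}=e_1\cos\frac K2\pm e_2\sin\frac K2,$$

with $w_j=\sqrt{\lambda_j}\,e_j$ and $u_j=u_2$ for $j>2$. The sum in (10) is then

$$\Big(\sqrt{\lambda_1}\cos\frac K2+\sqrt{\lambda_2}\sin\frac K2\Big)^2=\lambda_1+K\sqrt{\lambda_1\lambda_2}+O(K^2).$$

Also, $C_d(K)\to1+K$ as $d\to\infty$, so $1+K$ is the best constant in (1) that does not depend on the dimension.

Sharpness does not depend on the presence of atoms. For every $f$, the quantity $\Delta(f)^{1/2}$ is a 1-Lipschitz function of $X$ in $L^2$. We may therefore replace $X$ by $\sqrt{1-\delta}\,X+\sqrt\delta\,X'$, where $X'$ is an independent centered Gaussian vector with covariance $\Sigma$, and let $\delta\to0$. For nonsingular $\Sigma$, the supremum in (10) is thus the same over smooth positive densities.

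The constant in (1) also remains sharp in the class $\mathcal C_{K,\tau}$ of [5], provided that $\tau(R)\ge K$ for some $R>0$. That class then contains every curve of turn at most $K$ in the ball of radius $R$, and our examples can be scaled so that their polygonal lines fit in this ball.

## V. Conclusion

We have determined the best upper bound that a covariance matrix places on the variance explained by a curve of bounded turn. The bounds (11) and (12) can be evaluated from a principal component analysis before any curve is fitted, and they apply equally to empirical distributions. For example, explaining a fraction $\alpha\ge1/d$ of the variance of whitened data in $R^d$ requires a turn of at least

$$(d-1)\arcsin\frac{\alpha d-1}{d-1}.$$

For half the variance in high dimension, this is about $\pi d/6$.

Two questions remain. We have no closed form for $\theta(\Sigma)$ for a general spectrum of rank four or more, although (8) gives algebraic conditions that the optimal chain must satisfy. Also, the distributions that we use to approach the bounds spread their variance over widely separated scales. It would be interesting to find the best constants under a bound on the kurtosis, or for log-concave distributions.
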